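# A Short Derivation of the Covariance Kernel of Incremental Gaussian Markov Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A theorem of Fendick gives a semi-parametric covariance kernel for a process whose increments, measured from each starting time in an interval, solve linear Stochastic Differential Equations (SDEs). We show by example that the theorem is false as printed. We then give a short proof of its full conclusion in every case in which that conclusion is true. These cases are described by two conditions on the coefficients that together are necessary and sufficient. The proof rests on one identity, obtained by subtracting two covariances and letting the starting time tend to zero. The parametric kernel for stationary increments follows as a corollary.

# 1 Introduction

A linear SDE started at zero has a Gaussian Markov solution, whose covariance kernel is expressed through the fundamental matrix of the drift; see Section 5.6 of Karatzas and Shreve [2]. Fendick [1] asked what more can be said if the solution is an incremental process and the model remains valid when the starting time is perturbed.

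In his setting, $X$ is a real process of dimension $m\times1$, $t_0\ge0$ is fixed, and $0<\delta\le T\le\infty$. For each $0\le\varepsilon<\delta$, the process

$$X_\varepsilon(t)\equiv X(t_0+\varepsilon+t)-X(t_0+\varepsilon),\qquad 0\le t<T-\varepsilon, \tag{1.1}$$

is assumed to satisfy

$$dX_\varepsilon(t)=\mu_\varepsilon(t)X_\varepsilon(t)\,dt+\sigma_\varepsilon(t)\,dW_\varepsilon(t). \tag{1.2}$$

The deterministic coefficients and the Brownian motion $W_\varepsilon$ may depend on $\varepsilon$ in any way. Write

$$\Gamma_\varepsilon(t,s)\equiv E[X_\varepsilon(t)X_\varepsilon^\top(s)],\qquad a\equiv\sigma_0\sigma_0^\top,\qquad A_\varepsilon(t)\equiv\int_\varepsilon^{t+\varepsilon}a(u)\,du .$$

The main result of [1], its Theorem 1, assumes that the coefficients are locally bounded and that $\mu_0(0)$ and $\sigma_0(0)$ are nonsingular. Its central assertion is that

$$\Gamma_\varepsilon(t,s)=A_\varepsilon(s\wedge t)+A_\varepsilon(t)\,\omega^{-1}A_\varepsilon(s) \tag{1.3}$$

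for a constant symmetric matrix $\omega$.

That statement cannot be proved as printed, because it fails in two ways. Example 1 below is a scalar counterexample in which the drift switches off while the noise continues. Example 2 is a two-dimensional counterexample with analytic, everywhere nonsingular coefficients. The error in [1] lies in the passage to its equations (2.13) and (2.14), where the factors of a four-term kernel are identified by matching summands.

Theorem 1 here gives the strongest statement that survives. It shows that the entire conclusion of Fendick's theorem holds if and only if two conditions are met, one excluding each kind of example. The first is automatic when $m=1$. The second is automatic when $\mu_0(t)$ is nonsingular for almost every $t$. Corollaries 1 and 2 show that the second can also be omitted on an initial time interval, for continuous coefficients with non-degenerate noise, and for stationary increments.

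The simplification comes from multiplying every incremental process by the inverse fundamental matrix of $X_0$. Only one term of the resulting kernel depends on the later time, so a subtraction isolates it and no factors have to be identified.

Several ingredients are not new. The idea of working to first order at $\varepsilon=0$ is Fendick's, and our intermediate formula (2.10) is equivalent to his (2.17). Fendick [3] had earlier treated scalar processes with stationary increments. The reduction of a Gaussian Markov process to a martingale and the covariance relation (2.3) are classical; see Doob [4], Beutler [5], and Mandrekar [6]. Proposition 3.2 of Raket [7] uses the scalar form of that relation to decide when a Brownian bridge plus a random affine function is Markov. We know of no other proof of Fendick's theorem and of no earlier correction to it.

## 1.1 Organization of the Paper

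Section 2 reviews linear SDEs, proves the corrected theorem, and derives the two corollaries. Section 3 gives the counterexamples. The estimation results of [1], which take the kernel as an assumption, are not considered.

# 2 Results for Incremental Processes

Our *standing assumptions* are those of [1]. Equations (1.1) and (1.2) hold for $0\le\varepsilon<\delta$ with measurable, locally bounded coefficients, and $\mu_0(0)$ and $\alpha\equiv a(0)$ are nonsingular.

Changing a coefficient at a single time does not change the process, so the values at zero are understood to satisfy

$$\frac1t\int_0^t\mu_0(u)\,du\to\mu_0(0)\quad\text{and}\quad\frac1t\int_0^ta(u)\,du\to\alpha\quad\text{as }t\downarrow0. \tag{2.1}$$

Right-continuity at zero suffices for this. The same convention is used tacitly in [1], just after its equation (2.16).

Let $\Phi_\varepsilon$ denote the fundamental matrix defined by $\dot\Phi_\varepsilon=\mu_\varepsilon\Phi_\varepsilon$ almost everywhere and $\Phi_\varepsilon(0)=I$. It is locally Lipschitz and everywhere nonsingular. The first lemma is the usual variation of constants.

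*Lemma 1: A solution of (1.2) started at zero is the zero-mean Gaussian Markov process*

$$X_\varepsilon(t)=\Phi_\varepsilon(t)M_\varepsilon(t),\qquad M_\varepsilon(t)\equiv\int_0^t\Phi_\varepsilon^{-1}(u)\sigma_\varepsilon(u)\,dW_\varepsilon(u), \tag{2.2}$$

*and*

$$\Gamma_\varepsilon(t,s)=\Phi_\varepsilon(t)\Phi_\varepsilon^{-1}(u)\,\Gamma_\varepsilon(u,s)\quad\text{for }s\le u\le t. \tag{2.3}$$

*Proof:* The product rule applied to $\Phi_\varepsilon^{-1}X_\varepsilon$ gives (2.2). The rest follows because $M_\varepsilon$ is a zero-mean Gaussian process with independent increments. ∎

Let

$$p\equiv\Phi_0^{-1},\qquad h(t)\equiv E[M_0(t)M_0^\top(t)]=\int_0^tp\,a\,p^\top du,\qquad\rho\equiv\alpha^{-1}\mu_0(0).$$

Then $\dot p=-p\mu_0$ almost everywhere, and (2.1) gives $\dot p(0)=-\alpha\rho$ and $\dot h(0)=\alpha$. Since $h$ is nondecreasing, $h(t)$ is positive definite for every $t>0$.

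In the main result, statement (A) is the complete conclusion of Theorem 1 of [1].

*Theorem 1: Under the standing assumptions, (A) and (B) are equivalent.*

*(A) There is a constant nonsingular symmetric matrix $\omega$ with the following properties for all $0\le\varepsilon<\delta$ and $0\le s,t<T-\varepsilon$. The matrix $f_\varepsilon(t)\equiv I+A_\varepsilon(t)\omega^{-1}$ is nonsingular, $X_\varepsilon$ is the Gaussian Markov process*

$$X_\varepsilon(t)=f_\varepsilon(t)\int_0^tf_\varepsilon^{-1}(u)\sigma_\varepsilon(u)\,dW_\varepsilon(u) \tag{2.4}$$

*with kernel*

$$\Gamma_\varepsilon(t,s)=\begin{cases}f_\varepsilon(t)(f_\varepsilon(s)-I)\omega,&s\le t,\\(f_\varepsilon(t)-I)f_\varepsilon(s)\omega,&s>t,\end{cases} \tag{2.5}$$

*and $\Gamma_\varepsilon(t,t)$ is positive definite whenever $A_\varepsilon(t)$ is nonsingular.*

*(B) Both of the following hold:*

*(i) $\rho$ is symmetric.*

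*(ii) If a constant vector $v$ satisfies $\mu_0v=0$ almost everywhere on some interval $(u,T)$, then $a\,p^\top\rho\,v=0$ almost everywhere on that interval.*

*In that case, $\omega=\rho^{-1}$.*

Condition (ii) is vacuous unless the drift has a fixed nonzero null vector from some time onward. For $m=1$, it says that the drift can vanish on a terminal interval only if the noise does too. Multiplying out shows that (2.5) is the same as (1.3).

The proof rests on the next lemma, which requires neither (i) nor (ii).

*Lemma 2: Let $e\equiv I-p-h\rho$. Under the standing assumptions,*

$$\big(p(u)-p(t)\big)\,\alpha\,e^\top(u)=0\quad\text{for }0<u\le t<T. \tag{2.6}$$

*Proof:* Fix $u$ and $t$, put $D\equiv p(u)-p(t)$, and let $0<\varepsilon<u\wedge\delta$. For $r\ge\varepsilon$, (1.1) gives

$$p(r)X_\varepsilon(r-\varepsilon)=\big[M_0(r)-M_0(\varepsilon)\big]+\big(p(\varepsilon)-p(r)\big)X_0(\varepsilon).$$

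The bracketed process is independent of $X_0(\varepsilon)$. The kernel of the left-hand side is therefore

$$C_\varepsilon(r,s)=h(s)-h(\varepsilon)+\big(p(\varepsilon)-p(r)\big)\Gamma_0(\varepsilon,\varepsilon)\big(p(\varepsilon)-p(s)\big)^\top\quad\text{for }\varepsilon\le s\le r. \tag{2.7}$$

By (2.3), there is a matrix $L_\varepsilon$, not depending on $s\in[\varepsilon,u]$, such that $C_\varepsilon(t,s)-C_\varepsilon(u,s)=L_\varepsilon C_\varepsilon(u,s)$. By (2.7), this reads

$$D\,\Gamma_0(\varepsilon,\varepsilon)\big(p(\varepsilon)-p(s)\big)^\top=L_\varepsilon C_\varepsilon(u,s). \tag{2.8}$$

Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. Then $\Gamma_0(\varepsilon,\varepsilon)/\varepsilon\to\alpha$ and $C_\varepsilon(u,s)\to h(s)$. Since $h(u)$ is nonsingular, the case $s=u$ shows that $L_\varepsilon/\varepsilon$ has a limit $L$. Hence

$$D\alpha\big(I-p(s)\big)^\top=L\,h(s)\quad\text{for }0<s\le u. \tag{2.9}$$

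Dividing by $s$ and letting $s\downarrow0$ gives $L=D\alpha\rho^\top$. With this value, (2.9) at $s=u$ is (2.6). ∎

*Proof of Theorem 1:* Assume (B) and let $\omega\equiv\rho^{-1}$. We first show that $e=0$, that is,

$$p=I-h\rho. \tag{2.10}$$

Let $v$ be a column of $\alpha e^\top(u)$. By (2.6), $p(\cdot)v$ is constant on $[u,T)$, so $\mu_0v=0$ almost everywhere there. If the drift is nonsingular, this already gives $v=0$. In general, (ii) shows that $h(\cdot)\rho v$ is also constant on $[u,T)$, and hence so is $e(\cdot)v$. Thus $\dot e(u)\alpha e^\top(u)=0$ wherever $\dot e(u)$ exists. The locally Lipschitz function $e\alpha e^\top$ is therefore constant. It vanishes at zero and $\alpha$ is positive definite, so (2.10) follows.

Next we compute the kernel. By (2.10) and (i), $p^\top\rho=\rho p$, so that almost everywhere

$$\dot\Phi_0=-\Phi_0\,\dot p\,\Phi_0=\Phi_0\,\dot h\rho\,\Phi_0=a\,p^\top\rho\,\Phi_0=a\rho .$$

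Hence $\Phi_0=I+A_0\rho=f_0$. Multiplying (2.10) on the left by $\Phi_0$ now gives $\Phi_0h=A_0$. For $s\le t$, it follows that $\Gamma_0(t,s)=\Phi_0(t)h(s)\Phi_0^\top(s)=f_0(t)A_0(s)$. Together with its transpose, this says that

$$\Gamma_0(t,s)=A_0(s\wedge t)+A_0(t)\rho A_0(s)\quad\text{for all }s,t.$$

Taking increments from $\varepsilon$ in both variables gives (1.3), and so (2.5).

To see that $f_\varepsilon(t)$ is nonsingular, note that $\omega+A_0(r)=\Phi_0(r)\omega$ is symmetric, nonsingular, and continuous in $r$. Each of its ordered eigenvalues therefore keeps one sign. In the positive semi-definite order,

$$\omega\ \le\ \omega+A_\varepsilon(t)\ \le\ \omega+A_0(t+\varepsilon).$$

By the min-max principle, each ordered eigenvalue of the middle matrix $f_\varepsilon(t)\omega$ lies between two nonzero numbers of the same sign. So $f_\varepsilon(t)$ is nonsingular. The last assertion of (A) follows from $\Gamma_\varepsilon(t,t)=f_\varepsilon(t)A_\varepsilon(t)$.

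For (2.4), put $\nu\equiv\dot f_\varepsilon f_\varepsilon^{-1}$. For almost every $t$ and all $s<t$, the derivative $\partial_t\Gamma_\varepsilon(t,s)$ equals $\mu_\varepsilon(t)\Gamma_\varepsilon(t,s)$ by (2.3) and equals $\nu(t)\Gamma_\varepsilon(t,s)$ by (2.5). Letting $s\uparrow t$ shows that $(\mu_\varepsilon(t)-\nu(t))X_\varepsilon(t)$ has zero covariance matrix for almost every $t$. Thus (1.2) also holds with $\nu$ in place of $\mu_\varepsilon$. The fundamental matrix of $\nu$ is $f_\varepsilon$, so Lemma 1 gives (2.4). This proves (A).

Conversely, assume (A). Then $\Phi_0(t)h(s)\Phi_0^\top(s)=f_0(t)A_0(s)$ for $s\le t$. Dividing by $s$ and letting $s\downarrow0$ gives $\Phi_0=f_0$. Differentiating this at zero gives $\rho=\omega^{-1}$, which proves (i). The matrix $\rho p=(\omega+A_0)^{-1}$ is then symmetric, so almost everywhere $\mu_0=\dot f_0\,p=a\rho p=a\,p^\top\rho$. This proves (ii). ∎

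Condition (ii) was used only to obtain $e=0$. Lemma 2 gives $e(u)=0$ directly whenever $p(u)-p(t)$ is nonsingular for some $t>u$. Both corollaries use this observation.

*Corollary 1: Under the standing assumptions and (i), statement (A) holds with $T$ and $\delta$ replaced by $\tau$ and $\delta\wedge\tau$ for some $\tau>0$. If $\mu_0$ and $a$ are continuous and $a(t)$ is nonsingular for every $t$, then one can take $\tau=T$.*

*Proof:* Let $\tau$ be the supremum of those $u<T$ for which $e$ vanishes on $[0,u]$. Since $\dot p(0)$ is nonsingular, so is $p(0)-p(t)$ for some $t>0$. Then $p(u)-p(t)$ is nonsingular for all small $u$, and hence $\tau>0$.

Under the further hypotheses, $p$ and $h$ are continuously differentiable. If $\tau<T$, then $\dot p(\tau)=-\dot h(\tau)\rho$ is nonsingular. The same argument, started at $\tau$, shows that $e$ vanishes beyond $\tau$, a contradiction. ∎

We say that $X_0$ has stationary increments if $X_0(\varepsilon+\cdot)-X_0(\varepsilon)$ has the law of $X_0$ on $[0,T-\varepsilon)$ for every $0\le\varepsilon<T$.

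*Corollary 2: Let $X_0$ solve (1.2) from zero, with coefficients $\mu_0$ and $\sigma_0$ as in the standing assumptions, and suppose that (i) holds. Then $X_0$ has stationary increments if and only if*

$$\Gamma_0(t,s)=(s\wedge t)\,\alpha-st\,\beta,\qquad\text{where }\beta\equiv-\mu_0(0)\alpha. \tag{2.11}$$

*Proof:* The kernel (2.11) is unchanged by taking increments, which proves sufficiency.

Suppose that the increments are stationary, and define $X_\varepsilon$ by (1.1) with $X=X_0$ and $t_0=0$. Comparing quadratic variations gives $A_\varepsilon=A_0$, so $A_0(t)=t\alpha$. The process $\alpha^{-1/2}\big(X_\varepsilon(t)-\int_0^t\mu_0X_\varepsilon\,du\big)$ is then a Brownian motion for $\varepsilon=0$, and hence for every $\varepsilon$. So the standing assumptions hold.

By (2.3), the covariance of the increment over $[u,u+\eta]$ with the increment over $[u-\eta,u]$ is

$$\Phi_0(u+\eta)\big(p(u)-p(u+\eta)\big)\big(\Gamma_0(u,u)-\Gamma_0(u,u-\eta)\big).$$

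By stationarity, this equals its value at $u=\eta$, which is $\eta^2\mu_0(0)\alpha+o(\eta^2)$. For each $u>0$, the matrix $p(u)-p(u+\eta)$ is therefore nonsingular when $\eta$ is small. Hence $e=0$, and (1.3) holds and reduces to (2.11). ∎

# 3 Counterexamples

We now show that neither (i) nor (ii) follows from the standing assumptions. Let $B$ be a standard Brownian motion and let $Z\sim N(0,\kappa I)$ be independent of it, with $\kappa\ge0$. We use the familiar fact that $Y(t)\equiv B(t)+tZ$ satisfies

$$dY(t)=\frac{\kappa}{1+\kappa t}\,Y(t)\,dt+dW(t) \tag{3.1}$$

for a Brownian motion $W$; compare equation (2.12) of Fendick [3]. To check it, note from Lemma 1 that a solution of (3.1) started at zero has kernel $s(1+\kappa t)I$ for $s\le t$. This is also the kernel of $Y$. The two processes have the same law, so the process $W$ defined from $Y$ by (3.1) is a Brownian motion.

*Example 1 (a drift that switches off).* Let $m=1$, $t_0=0$, $\delta=1$, and $T=\infty$. With $\kappa=1$, let

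$$X(t)=B(t)+(t\wedge1)Z.$$

Up to time $1-\varepsilon$, the process $X_\varepsilon$ has the form of $Y$. After that time, its increments are Brownian and independent of its past. So (1.2) holds with

$$\sigma_\varepsilon=1,\qquad\mu_\varepsilon(t)=\frac{\mathbf 1\{t<1-\varepsilon\}}{1+t}.$$

The standing assumptions and (i) are satisfied. However, $\Gamma_0(t,t)=t+(t\wedge1)^2$, whereas (1.3) would give $t+t^2/\omega$ for all $t$.

For the remaining examples, identify $\mathbb R^2$ with $\mathbb C$. A complex coefficient stands for the real $2\times2$ matrix of multiplication by that number, so transposition is conjugation.

*Example 2 (a drift that rotates).* Let $m=2$, $t_0=0$, and $\delta=T=\infty$. With $B$ a standard planar Brownian motion, let

$$X(t)=\frac{B(t)}{1-it}.$$

Then

$$\big(1-i(t+\varepsilon)\big)X_\varepsilon(t)=\big[B(t+\varepsilon)-B(\varepsilon)\big]+t\cdot iX(\varepsilon).$$

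The right-hand side has the form of $Y$, with $Z=iX(\varepsilon)$ and $\kappa=\varepsilon/(1+\varepsilon^2)$. By (3.1) and the product rule, (1.2) holds with

$$\mu_\varepsilon(t)=\frac{\kappa}{1+\kappa t}+\frac{i}{1-i(t+\varepsilon)},\qquad\sigma_\varepsilon(t)=\frac1{1-i(t+\varepsilon)}.$$

These coefficients are bounded, analytic, and nonsingular for every $t$. The standing assumptions and (ii) are satisfied, but $\rho=i$ is skew-symmetric. At $\varepsilon=0$ and $s=t$, formula (1.3) would read

$$\frac{t}{1+t^2}\,I=(\arctan t)\,I+(\arctan t)^2\,\omega^{-1}.$$

The terms of order $t^2$ force $\omega^{-1}=0$, and the terms of order $t^3$ then disagree. So (1.3) fails for every constant matrix, symmetric or not.

*Example 3 (stationary increments).* With $X$ from Example 2, consider $X(\tan t)$ for $0\le t<\pi/2$. It solves a linear SDE with drift coefficient $i-\tan t$ and noise coefficient $e^{it}$. Its kernel is $e^{i(t-s)}\cos t\,\sin s$ for $s\le t$. For all $s$ and $t$, the kernel can be written as

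$$k(t)+k(-s)-k(t-s),\qquad k(r)\equiv\tfrac12e^{ir}\sin|r|.$$

A kernel of this form is unchanged by taking increments, so the process has stationary increments. Its covariance matrix at time $t$ is $(\sin t\cos t)I$, which is not of the form $t\alpha-t^2\beta$. Condition (i) therefore cannot be dropped from Corollary 2, and it is also missing from Corollary 3 of [1].
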